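# A Square-Root Communication Law for Non-randomly Distributed and Missing Data with a Sparse Propensity Score

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Pilot-based inverse probability weighting (IPW) for non-randomly stored data has a communication cost at least linear in the number $d$ of candidate variables in the missingness model. We determine how far this cost can be reduced when only a few candidates matter. The target is the mean of a bounded response that is missing at random. The covariates are bounded with a well-conditioned covariance matrix, and the logistic propensity score has a fixed number of nonzero, bounded coefficients. For $N$ arbitrarily stored records, we prove that root-$N$ accuracy requires order $\sqrt d+d/\sqrt N$ bits per machine in the worst case. The bound holds for any number of rounds, already with two machines and one relevant variable. When $\log^9(Nd)\le N$, a sketched one-step method attains it up to logarithmic factors in logarithmically many rounds. The method is asymptotically at least as accurate as the global IPW estimator that knows the relevant variables. In the same regime, with a fixed number of machines, $O(\log N)$ bits suffice if the data are either complete or randomly distributed.

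**KEYWORDS** Communication lower bound; Inverse probability weighting; Non-randomly distributed; One-step update; Sketching

## 1. Introduction

Distributed estimation is best understood when each machine holds a random share of a fully observed sample. A local estimator is then already informative, and a few exchanges of gradients recover the accuracy of the pooled data (Jordan, Lee, and Yang 2019). Both conditions have been relaxed. Wang et al. (2021) handled non-random storage by collecting a pilot sample and applying a one-step update. Shi et al. (2021) handled missing values by inverse probability weighting (IPW), and Zhang, Zhang, and Wang (2023) treated sparse models. Vazquez et al. (2026) compared the communication rounds needed by several federated IPW schemes.

Liu et al. (2026) removed the two conditions together. Their Communication-efficient Pilot One-step Update (CPOU) estimators match the global IPW estimator in three rounds. If the missingness model contains $d$ variables, the cheaper of their two algorithms collects $n_0\gg\sqrt N$ records of length $d$, and also a gradient of length $d$ from every machine. Yet missingness depends on just two variables in their simulations, and their application uses one auxiliary variable chosen in advance. An analyst usually has many candidates and does not know which few matter. It is natural to hope that sparsity reduces the cost from $d$ to a power of $\log d$, as it does under random storage on a fixed number of machines.

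We show that it does not. Consider a bounded mean, bounded and well-conditioned covariates, and a logistic propensity score with a fixed number of nonzero, bounded coefficients. With $B$ bits per machine and worst-case storage, the minimax mean squared error is
$$
\min\left[1,\ \frac1N\left\{1+\left(\frac{\sqrt d+d/\sqrt N}{B}\right)^2\right\}\right]
$$
up to logarithmic factors, provided that $N$ and $B$ are at least $\log^9(Nd)$. For $d\le N$, the cost of root-$N$ accuracy can therefore be lowered from $d$ to about $\sqrt d$, and no further. The lower bound covers all randomized protocols with any number of rounds. The upper bound uses a Sketched Pilot One-step Update (SPOU), in which machines transmit only sums. It needs logarithmically many rounds, where CPOU needs three.

The square root has a simple explanation. Suppose an omitted variable has effect $a$ on missingness and effect $b$ on the response, so that it causes a bias of about $ab$. At most about $b^{-2}$ variables can have effect $b$, and listing them costs about $b^{-2}$ bits. Detecting an effect $a$ among $d$ noisy comparisons between machines costs about $d/(Na^2)$ bits. When $ab=N^{-1/2}$, the cheaper option costs $\min(b^{-2},db^2)$, which can be as large as $\sqrt d$. Our lower bound shows that no combination of the two options does better.

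To our knowledge, this rate is new. The lower bounds of Duchi et al. (2014), Braverman et al. (2016), and Barnes, Han, and Özgür (2020) assume randomly distributed data, under which our problem is easy for a fixed number of machines. Gopalan et al. (2025) studied two-party estimation of an expectation under a product of two privately held distributions, which is a different task. The closest lower bound is that of Bar-Yossef et al. (2004) for finding one large coordinate in the difference of two vectors. We use their Hellinger inequality and the Fisher information bound of Barnes, Han, and Özgür (2020). The square root comes from an additional argument, in which the variables that predict the response are hidden from the machine holding the incomplete cases.

The closest estimator is the centralized debiased IPW estimator of Wang and Shah (2020), whose bias decomposition we follow. We also use CountSketch (Charikar, Chen, and Farach-Colton 2004), which Ivkin et al. (2019) applied to distributed gradients, iterative soft thresholding (Daubechies, Defrise, and De Mol 2004), and matching pursuit (Mallat and Zhang 1993).

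Section 2 formulates the problem and Section 3 describes SPOU. Section 4 states the bounds, and Section 5 constructs the examples behind the lower bound. Section 6 concludes. All proofs are in the Supplementary Material that follows it.

## 2. Problem Setup

Let $(X_i,Y_i,\delta_i)$, $i=1,\dots,N$, be i.i.d. copies of $(X,Y,\delta)$. The vector $X\in[-1,1]^d$ is always observed, and $Y\in[-1,1]$ is observed only if $\delta=1$. A record is $O=(X,\delta,\delta Y)$, and the target is $\theta^*=\mathbb EY$. This is the squared-loss case, with a scalar parameter, of the framework in Liu et al. (2026). The response is missing at random:
$$
\mathbb P(\delta=1\mid X,Y)=\pi(X)=\Lambda\{f^*(X)\},\qquad f^*(x)=\alpha^*+x^\top\gamma^*,\qquad \Lambda(z)=\frac1{1+e^{-z}}. \tag{1}
$$
No model is imposed on $Y$ given $X$.

Our benchmark is the global IPW estimator whose propensity score is fitted on the true support of $\gamma^*$. Its asymptotic variance (Robins, Rotnitzky, and Zhao 1994) is
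$$
A^*=\min_u\ \mathbb E\left[\frac{\delta}{\pi(X)}(Y-\theta^*)-u(X)\{\delta-\pi(X)\}\right]^2, \tag{2}
$$
where $u$ ranges over affine functions of the variables in that support.

A *storage rule* divides the records among $K\ge2$ local machines. It may depend on the whole sample, it may produce any local sample sizes, and it is unknown to the analyst. A central machine, which holds no data, exchanges bits with the local machines and outputs $\widehat\theta$. Shared and private randomness, independent of the data and storage, is allowed. The next speaker is determined by earlier messages and the shared randomness.

A *$B$-bit protocol* is one in which each local machine sends and receives at most $B$ bits over all rounds. For a model $\mathcal M$, define
$$
\mathcal R(B)=\inf_{B\text{-bit protocols}}\ \ \sup_{\mathbb P\in\mathcal M,\ \text{storage rules}}\ \mathbb E(\widehat\theta-\theta^*)^2 .
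$$
Throughout, we write
$$
L=\log(Nd),\qquad B^*=\sqrt d+d/\sqrt N .
$$

## 3. Proposed Method

The method uses the bounds $s$, $M$ and $\kappa$ of Section 4 on the sparsity, the coefficients and the covariance matrix. The constants $c_0,c_2,C_0,C_1,C_2$ below depend only on these three numbers.

### 3.1. The Sketched Query

Put $\xi=(1,X-\mathbb EX)\in\mathbb R^{d+1}$. For an affine function $f$ with slope $\gamma$, write $[f]=(\mathbb Ef(X),\gamma)$, so that $f(X)=[f]^\top\xi$. Transmitting an estimate of $\mathbb EX$ would be too expensive, so the covariates are centered only implicitly.

Let $T=\lceil C_0L\rceil$ and $J=2T+1$. Each machine labels its records independently. With probability $1-1/L$ a record joins the *main fold*. Otherwise it joins one of $9J(T+1)$ *pilot folds*, chosen uniformly. Set
$$
n=\left\lfloor \frac{N}{18J(T+1)L}\right\rfloor,\qquad m=\left\lfloor \frac{c_2B}{L^3}\right\rfloor,\qquad \lambda=\sqrt{\frac{1+d/m}{n}} .
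$$

Given $w=(\alpha,\gamma)$ and a function $\varphi(O,z)$, the procedure $\mathrm{Query}(w,\varphi)$ estimates $\mathbb E\{\varphi(O,w^\top\xi)\xi\}$. It uses $3J$ fresh pilot folds and has two steps.

1. *Centering.* The central machine broadcasts the nonzero entries of $\gamma$ and obtains $J$ fold averages of $\gamma^\top X$. With $\bar z$ their median, it defines and broadcasts $f_w(x)=\alpha+\gamma^\top x-\bar z$.

2. *Sketching.* Put $R_i=\varphi(O_i,f_w(X_i))$. Take two fresh folds $\mathcal F$ and $\mathcal F'$, and let
$$
U=|\mathcal F|^{-1}\sum_{i\in\mathcal F}R_i\,(X_i-\bar X_{\mathcal F'}).
$$
Draw a shared $m\times d$ matrix $\Phi$ with independent columns, each having one nonzero entry $\pm1$ with uniform position and sign. Each machine sends its fold counts and its parts of $\sum_{\mathcal F}R_i$, $\sum_{\mathcal F}R_i\Phi X_i$ and $\sum_{\mathcal F'}\Phi X_i$. The central machine forms $(\bar R_{\mathcal F},\Phi^\top\Phi U)$. The output is the coordinatewise median of $J$ independent repetitions.

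Each broadcast coefficient, and each record's contribution to a sum, is rounded to a multiple of $(Nd)^{-3}$. Since rounding precedes summation, the totals do not depend on where the records are stored.

### 3.2. The SPOU Algorithm

Let $\mathsf S(z;\tau)$ denote soft thresholding, with coordinates $\operatorname{sgn}(z_j)(|z_j|-\tau)_+$. Let $\widetilde\Lambda$ equal $\Lambda$ on $[-M,M]$ and continue along its tangent lines outside. Define
$$
h=\frac{\Lambda'(M+1)}{\kappa},\qquad \eta=\frac4\kappa,\qquad q=1-\eta h,\qquad c_1=\frac{1-q}{3\sqrt{s+1}},
$$
$$
\rho_t=2M\Big(\frac{1+q}2\Big)^t,\qquad \epsilon=C_2(m^{-1/2}+\lambda).
$$

**Algorithm 1.** The SPOU algorithm.

**Stage 1: Pilot estimates.**

1. Put $\varphi_1(O,z)=\widetilde\Lambda(z)-\delta$ and $\beta_0=0$. While $\rho_t>C_1\lambda$, set
$$\beta_{t+1}=\mathsf S\big(\beta_t-\eta\,\mathrm{Query}(\beta_t,\varphi_1);\,c_1\rho_t\big).$$
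2. Apply the centering step to the last iterate to obtain $\widehat f$. Put $\widehat\pi=\Lambda\{\widehat f(X)\}$.
3. Let $\widetilde\theta$ be the first coordinate of $\mathrm{Query}(0,\delta Y/\widehat\pi)$, clipped to $[-1,1]$.

**Stage 2: Correction term.**

1. Put $\varphi_2(O,z)=(1-\widehat\pi)\{\delta(Y-\widetilde\theta)/\widehat\pi-\widehat\pi z\}$ and $w_0=0$.
2. For $t=0,\dots,2T-1$, compute
$$v_t=\mathsf S\big(\mathrm{Query}(w_t,\varphi_2);\,\tau_t\big),\qquad \tau_t=2\epsilon\max(1,t-T+1).$$
If $t<T$, keep only one entry of $v_t$ with the largest absolute value. Set $w_{t+1}=w_t+\eta v_t$.
3. Apply the centering step to $w_{2T}$ to obtain an affine function $u$.

**Stage 3: One-step update.** Return the main-fold average of
$$
\psi(O)=\widetilde\theta+\frac{\delta(Y-\widetilde\theta)}{\widehat\pi}-u(X)(\delta-\widehat\pi),
$$
clipped to $[-1,1]$.

The algorithm instead returns $0$ if $\lambda>c_0$, if a pilot fold has fewer than $n$ records, if the main fold is empty, or if the budget would be exceeded.

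The first half of Stage 2 reduces the variance of $\psi$. The second half makes $\psi$ nearly insensitive to each coefficient of $\widehat f$, including coefficients too small for Stage 1 to find. Its increasing thresholds give geometric convergence even though the queries are accurate only in the maximum norm.

## 4. Theoretical Results

Fix $s\ge1$, $M\ge1$ and $\kappa\ge2$. The dimension $d$ may grow with $N$. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $(s,M,\kappa)$.

**Assumption 1 (Sparse propensity score).** Model (1) holds with $\|\gamma^*\|_0\le s$ and $|\alpha^*|+\|\gamma^*\|_1\le M$.

**Assumption 2 (Covariates).** The eigenvalues of $\operatorname{Cov}(X)$ lie in $[1/\kappa,\kappa]$.

Assumption 1 keeps the weights bounded. Assumption 2 allows correlated covariates with unknown means and unknown covariance. Let $\mathcal M$ consist of all distributions of Section 2 that satisfy both.

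**Theorem 1.** *There is an absolute constant $c>0$ such that, for all integers $K\ge2$ and $N,d,B\ge1$,*
$$
\mathcal R(B)\ \ge\ c\,\min\left[1,\ \frac1N\left\{1+\Big(\frac{B^*}{B}\Big)^2\right\}\right].
$$

The proof uses independent binary covariates, at most one nonzero entry of $\gamma^*$, and two nonempty machines of comparable size. Thus neither collinearity nor a large number of machines is responsible for the bound.

**Remark 1.** If $\mathcal M$ is restricted to $\|\mathbb EX\|_2\le1$, the proof still shows that $\mathcal R(B)=O(1/N)$ requires $B$ of order at least $\min(\sqrt d,N^{1/3})$. Hence centering the covariates in advance to this accuracy does not remove the square-root cost when $d\le N^{2/3}$.

**Theorem 2.** *Suppose that Assumptions 1–2 hold, $N\ge C$, and $\min(N,B)\ge L^9$. Then SPOU is a $B$-bit protocol with $O(L)$ rounds. For every $K$ and every storage rule,*
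$$
\mathbb E(\widehat\theta-\theta^*)^2\ \le\ \frac1N\left\{A^*+\frac{C}{\log L}+CL^{14}\Big(\frac{B^*}{B}\Big)^2\right\}.
$$

Since $A^*\le C$ and $|\widehat\theta-\theta^*|\le2$, the two theorems agree up to a power of $L$. In particular, they locate the budget needed for the parametric rate.

**Corollary 1.** *Let $N\to\infty$ with $L^9\le N$. If $N\mathcal R(B)$ stays bounded, then $B/B^*$ stays bounded away from zero. Conversely, if $B\ge L^9B^*$, then SPOU satisfies $N\,\mathbb E(\widehat\theta-\theta^*)^2\le A^*+o(1)$ uniformly over $\mathcal M$ and over storage rules.*

The threshold is of order $\sqrt d$ for $d\le N$ and $d/\sqrt N$ for $d>N$. It arises only when missingness and non-random storage occur together.

**Corollary 2.** *One round with $O(\log N)$ bits per machine achieves mean squared error*

*(a) at most $C/N$ under any storage rule, if no response is missing;*

*(b) at most $CK/N$ under Assumptions 1–2, if storage is independent of the sample and $N/K\ge\max(C,L^9)$.*

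## 5. Least Favorable Examples

Let $P_\mu$ be the product distribution on $\{-1,1\}^d$ with mean $\mu$. Given $a\le1/4$ and $d_0\le d$, take $\mu\in[-a,a]^{d_0}\times\{0\}^{d-d_0}$. For $j\le d_0$ put
$$
\mu^{(j)}=\mu-a\operatorname{sgn}(\mu_j)e_j,\qquad \operatorname{sgn}(0)=1 .
$$
In both cases below, $\delta$ is a fair coin and only machines 1 and 2 hold data. We compare the null $\nu=\mu$ with an alternative $\nu=\mu^{(j)}$.

**Case I (Storage by missingness).** Let $d_1$ be an integer with $16B\le d_1\le\min(d,N)$. Set
$$
k=16B,\qquad d_0=k\lfloor d_1/k\rfloor,\qquad a^2=\frac{d_0}{96NB}.
$$
Divide the first $d_0$ coordinates into $k$ equal blocks, and let $S=(j_1,\dots,j_k)$ contain one index from each block. Take
$$
X\mid\delta=1\sim P_\mu,\qquad X\mid\delta=0\sim P_\nu,\qquad Y=\sin\Big(k^{-1/2}\sum_{l=1}^kX_{j_l}\Big).
$$
Machine 1 stores the complete cases and machine 2 stores the incomplete cases.

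**Case II (Storage by response).** Set $d_0=d$ and $a^2=\min\{1/16,\ d/(24NB)\}$. Take
$$
X\mid\delta=0\sim P_\mu,\qquad X\mid\delta=1\sim\frac{P_\mu+P_\nu}2,
$$
$$
Y\mid X,\delta\sim\mathrm{Bernoulli}\Big\{\frac{P_\nu(X)}{P_\mu(X)+P_\nu(X)}\Big\}.
$$
Machine 2 stores the complete cases with $Y=1$, whose covariates have law $P_\nu$. Machine 1 stores the rest. Both its complete and its incomplete cases have covariate law $P_\mu$.

All these distributions belong to $\mathcal M$. The response is independent of $\delta$ given $X$. The two laws of $X$ given $\delta$ are product laws with means in $[-a,a]^d$, and they differ in at most one coordinate $j$. The log odds of $\delta$ are therefore affine in $X_j$, with
$$
|\alpha^*|+|\gamma_j^*|\le\log\frac{1+a}{1-a}<1 .
$$
The covariance matrix is diagonal, with entries in $[15/16,1]$.

Case I yields the term $\sqrt d$. Machine 1 can learn which variables predict $Y$, but it cannot afford to name them. Machine 2 cannot afford to describe all its variables accurately. Case II yields the term $d/\sqrt N$.

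## 6. Conclusion

For a bounded mean under a sparse logistic missingness model, the linear dependence of pilot-based IPW on $d$ can be reduced to $\sqrt d+d/\sqrt N$, up to logarithmic factors. No protocol can improve this order in the worst case, and the reduction costs no asymptotic accuracy relative to the global IPW estimator that knows the relevant variables.

The results have several limits. We keep $s$ fixed and do not determine the optimal dependence on it. The logarithmic factors are not optimized, and we report no numerical experiments. We do not know whether the bound can be attained in a fixed number of rounds. Finally, the lower bound places the data on two machines, so the best per-machine cost for many equally sized machines remains open.

## Supplementary Material

### S.1. Proof of Theorem 1 and Remark 1

We use the two-point inequality (Tsybakov 2009, Chapter 2). Suppose two members of $\mathcal M$ have means that differ by $\Delta$, and the laws of what the central machine sees are within total variation distance $1/2$. Then the protocol has mean squared error at least $\Delta^2/16$ under one of them.

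First let $X$ be uniform on $\{-1,1\}^d$ and $\delta$ a fair coin. Let $Y$ be Bernoulli with mean $1/2$ or $1/2+1/(4\sqrt N)$, with all three variables independent. The Kullback–Leibler divergence between the full samples is at most $1/4$. Pinsker's inequality gives
$$
\mathcal R(B)\ge c/N. \tag{S1}
$$

Now fix a protocol and consider Case I or II. Let $\omega$ collect the shared randomness, the private randomness of the central and empty machines, and all the $\delta_i$. In Case II, include also the $\delta_iY_i$. The law of $\omega$ does not depend on $(\mu,\nu,S)$. We condition on $\omega$; every bound below holds for each of its values.

Let $\Pi$ be the sequence of bits sent by machines 1 and 2. It takes at most $2^{2B}$ values, and $\widehat\theta$ is a function of $(\omega,\Pi)$. The two machines hold independent covariate samples from $P_\mu$ and $P_\nu$. Hence the law of $\Pi$ factorizes as
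$$
\mathbb Q_{\mu,\nu}(\tau)=F_\tau(\mu)\,G_\tau(\nu). \tag{S2}
$$
Each factor is the probability that one machine sends its part of $\tau$ on receiving the messages that $\tau$ prescribes. It is a polynomial that is either identically zero or positive on $(-1,1)^d$. In Case I, $F_\tau$ depends on $S$ but $G_\tau$ does not, because machine 2 sees no response.

**Lemma S1.** *Let the first $d_0$ coordinates of $\mu$ be independent and uniform on $[-a,a]$. In Case II, and in Case I for each fixed $S$,*
$$
\sum_{j=1}^{d_0}\mathbb E_\mu\,\mathrm{TV}^2\big(\mathbb Q_{\mu,\mu},\mathbb Q_{\mu,\mu^{(j)}}\big)\le6a^2NB .
$$

*Proof.* Let $I_j(\mu)$ be the Fisher information for $\mu_j$ in the family $\mathbb Q_{\mu,\mu}$. We first bound $\sum_jI_j$ as in Barnes, Han, and Özgür (2020).

Under $\mathbb Q_{\mu,\mu}$, the transcript is obtained from $N$ independent draws from $P_\mu$ through a channel that does not depend on $\mu$. The score $Z$ of these draws has coordinates $Z_j=\sum_i(X_{ij}-\mu_j)/(1-\mu_j^2)$. Hoeffding's lemma gives $\mathbb Ee^{x^\top Z}\le e^{N\|x\|_2^2}$.

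Put $z_\tau=\mathbb E(Z\mid\Pi=\tau)$. Jensen's inequality gives $\mathbb Q_{\mu,\mu}(\tau)e^{x^\top z_\tau}\le e^{N\|x\|_2^2}$. Taking $x=z_\tau/(2N)$ yields $\|z_\tau\|_2^2\le-4N\log\mathbb Q_{\mu,\mu}(\tau)$. The entropy of $\Pi$ is at most $2B\log2$, so
$$
\sum_jI_j(\mu)=\sum_\tau\mathbb Q_{\mu,\mu}(\tau)\|z_\tau\|_2^2\le8NB\log2\le6NB. \tag{S3}
$$

Write $\mathsf H^2(P,P')=1-\sum\sqrt{PP'}$ and $\nu=\mu^{(j)}$. Integrating the derivative of $\sqrt{\mathbb Q}$ and applying the Cauchy–Schwarz inequality gives
$$
\mathsf H^2(\mathbb Q_{\mu,\mu},\mathbb Q_{\nu,\nu})\le\frac a8\int_0^aI_j\big(\mu-t\operatorname{sgn}(\mu_j)e_j\big)\,dt .
$$
For each $t\in[0,a]$, the shifted point has density at most twice that of $\mu$. Therefore
$$
\mathbb E_\mu\mathsf H^2(\mathbb Q_{\mu,\mu},\mathbb Q_{\nu,\nu})\le\frac{a^2}4\,\mathbb E_\mu I_j(\mu).
$$

Next we follow Bar-Yossef et al. (2004). By (S2) and the inequality $\sqrt{F_\tau(\mu)F_\tau(\nu)}\le\{F_\tau(\mu)+F_\tau(\nu)\}/2$,
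$$
2\mathsf H^2(\mathbb Q_{\mu,\mu},\mathbb Q_{\nu,\nu})\ge\mathsf H^2(\mathbb Q_{\mu,\mu},\mathbb Q_{\mu,\nu})+\mathsf H^2(\mathbb Q_{\nu,\mu},\mathbb Q_{\nu,\nu}).
$$
Since $\mathrm{TV}^2\le2\mathsf H^2$, the $j$th term in the lemma is at most $a^2\mathbb E_\mu I_j(\mu)$. Summing and using (S3) completes the proof. ∎

Lemma S1 controls a typical coordinate. In Case I the mean responds only to the coordinates in $S$, about which machine 1 has information. The next lemma shows that these coordinates are not much easier.

**Lemma S2.** *In Case I, draw $\mu$ as in Lemma S1, and draw $j_1,\dots,j_k$ independently and uniformly from their blocks. Then*
$$
\frac1k\sum_{l=1}^k\mathbb E_{S,\mu}\,\mathrm{TV}\big(\mathbb Q^S_{\mu,\mu},\mathbb Q^S_{\mu,\mu^{(j_l)}}\big)\le\frac12 .
$$

*Proof.* Define
$$
\phi(\tau,\mu,j)=\big\{1-G_\tau(\mu^{(j)})/G_\tau(\mu)\big\}_+,
$$
with value $0$ if $G_\tau(\mu)=0$. This function takes values in $[0,1]$ and does not depend on $S$. By (S2),
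$$
\mathrm{TV}\big(\mathbb Q^S_{\mu,\mu},\mathbb Q^S_{\mu,\mu^{(j)}}\big)=\sum_\tau\mathbb Q^S_{\mu,\mu}(\tau)\,\phi(\tau,\mu,j).
$$
Draw $\Pi$ from $\mathbb Q^S_{\mu,\mu}$. The quantity to be bounded is then $k^{-1}\sum_l\mathbb E\phi(\Pi,\mu,j_l)$.

Let $j_l'$ be a copy of $j_l$ that is independent of everything else. Lemma S1 and the Cauchy–Schwarz inequality give
$$
\frac1k\sum_l\mathbb E\phi(\Pi,\mu,j_l')=\frac1{d_0}\sum_{j\le d_0}\mathbb E\phi(\Pi,\mu,j)\le\sqrt{\frac{6a^2NB}{d_0}}=\frac14 .
$$
The divergence of the law of $(\Pi,\mu,j_l)$ from that of $(\Pi,\mu,j_l')$ is the mutual information $\mathsf I(j_l;\Pi,\mu)$. The indices are independent of each other and of $\mu$, so
$$
\sum_l\mathsf I(j_l;\Pi,\mu)\le\mathsf I(S;\Pi\mid\mu)\le2B\log2 .
$$
By Pinsker's inequality, replacing $j_l'$ with $j_l$ changes the average by at most $\sqrt{B\log2/k}\le1/4$. ∎

*Conclusion for Case I.* Averaging Lemma S2 over $\omega$ gives a triple $(S,\mu,l)$ for which the null and the alternative $\nu=\mu^{(j_l)}$ induce laws of $(\omega,\Pi)$ within distance $1/2$. It remains to separate their means.

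Put $t=k^{-1/2}$. Under $P_\nu$, the mean of $Y$ is the imaginary part of $\prod_{l'}(\cos t+\mathrm i\,\nu_{j_{l'}}\sin t)$. The two values of $\theta^*$ therefore differ by $\frac12a\sin t\,|\operatorname{Re}z|$, where
$$
z=\prod_{l'\ne l}(\cos t+\mathrm i\,\mu_{j_{l'}}\sin t).
$$
We have $|z|\ge(1-t^2/2)^k\ge1/2$. Since $ka^2=d_0/(6N)\le1/6$, we also have $|\arg z|\le ka\tan t\le2a\sqrt k<1$. Thus $\operatorname{Re}z\ge1/4$, and the means differ by at least $a/(16\sqrt k)$. As $d_0\ge d_1/2$,
$$
\mathcal R(B)\ge c\,\frac{d_1}{NB^2}. \tag{S4}
$$
If $d_1<16B$, then (S4) follows from (S1). Hence (S4) holds for every integer $d_1\le\min(d,N)$.

*Conclusion for Case II.* Lemma S1 and the choice of $a$ give a pair $(\mu,j)$ for which the null and the alternative are within distance $1/2$. The null mean is $1/2$. Under the alternative, let $p$ and $p'$ be the two laws of $X_j$, so that $|p(x)-p'(x)|=a/2$. Then
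$$
\theta^*=\frac14+\frac12\sum_{x=\pm1}\frac{p(x)p'(x)}{p(x)+p'(x)}=\frac12-\frac18\sum_{x=\pm1}\frac{\{p(x)-p'(x)\}^2}{p(x)+p'(x)}\le\frac12-\frac{a^2}{16}.
$$
Consequently,
$$
\mathcal R(B)\ge c\min\{1,\ d^2/(NB)^2\}. \tag{S5}
$$

If $d\le N$, then $B^*\le2\sqrt d$, and the theorem follows from (S1) and (S4) with $d_1=d$. If $d>N$, then $B^*\le2d/\sqrt N$, and it follows from (S1) and (S5). ∎

For Remark 1, take $d_1=\min(d,N,\lfloor\sqrt{NB}\rfloor)$ in Case I. Then $\|\mathbb EX\|_2^2\le d_0a^2\le1$, and the distributions used for (S1) are centered. So (S4) holds on the restricted model. A risk of order $1/N$ forces $B^2$ to be of order at least $d_1$, which gives the claim. ∎

### S.2. Proof of Theorem 2

Assumption 2 gives $\kappa^{-1}I\preceq\mathbb E\xi\xi^\top\preceq\kappa I$. Hence, for every square-integrable $R$,
$$
\|\mathbb E(R\xi)\|_2\le\sqrt\kappa\,\|R\|_{L_2}. \tag{S6}
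$$
Moreover, if $H=\mathbb E\{\varpi(X)\xi\xi^\top\}$ with $\Lambda'(M+1)\le\varpi\le1/4$, then
$$
hI\preceq H\preceq\eta^{-1}I,\qquad\|I-\eta H\|_2\le q<1. \tag{S7}
$$
Choose $C_0\ge16$ so that $\{(1+q)/2\}^T\le1/N$.

We have $n\ge cN/L^3\ge cN^{2/3}$ and $m\ge cB/L^3\ge cL^6$. By Chernoff's inequality, with probability at least $1-N^{-2}$ every pilot fold has at least $n$ records and the main fold has at least $N(1-2/L)$. We condition on such labels. The labels are independent of the sample, so the folds are independent i.i.d. samples. All totals are independent of the storage rule, so each query uses folds independent of the preceding computations.

We analyze the algorithm without its budget stop, and check at the end that the stop is not triggered when all queries succeed.

**Lemma S3.** *Suppose $\|w\|_2\le A$, $|\varphi(O,0)|\le A$, and $\varphi$ is $A$-Lipschitz in its second argument. Put $g=\mathbb E\{\varphi(O,w^\top\xi)\xi\}$ and $\widehat g=\mathrm{Query}(w,\varphi)$. With probability at least $1-N^{-2}$,*
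$$
\|[f_w]-w\|_2\le C_An^{-1/2},\qquad\|\widehat g-g\|_\infty\le C_A\big(\|g\|_2/\sqrt m+\lambda\big),
$$
*where $C_A$ depends only on $A$ and $\kappa$.*

*Proof.* Rounding changes each estimate by at most $C_A/N$, which is absorbed in both bounds. We use the following consequence of the Chebyshev and Hoeffding inequalities: the median of $J$ independent estimates with mean squared error at most $\sigma^2$ has error at most $2\sigma$, except with probability $e^{-J/8}$.

Since $\operatorname{Var}(\gamma^\top X)\le\kappa A^2$, this proves the first bound. Condition on $f_w$ and put $R=\varphi(O,f_w(X))$. Then $\mathbb ER^2\le C_A$. By (S6), the vector $g'=\mathbb E(R\xi)$ satisfies $\|g'-g\|_2\le C_An^{-1/2}$.

The average $\bar R_{\mathcal F}$ estimates the first coordinate of $g'$ with mean squared error at most $C_A/n$. For $1\le j\le d$,
$$
U_j=|\mathcal F|^{-1}\sum_{i\in\mathcal F}R_i\xi_{ij}-\bar R_{\mathcal F}\,\bar\xi_{\mathcal F',j}.
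$$
The folds are independent and $|\xi_j|\le2$. Hence $\mathbb EU_j=g_j'$ and $\operatorname{Var}(U_j)\le C_A/n$, and so $\mathbb E\|U\|_2^2\le\|g'\|_2^2+C_Ad/n$.

Given $U$, the variable $(\Phi^\top\Phi U)_j$ has mean $U_j$ and variance at most $\|U\|_2^2/m$. Its mean squared error as an estimate of $g_j'$ is therefore at most $\|g'\|_2^2/m+C_A\lambda^2$. A union bound over the $d+2$ medians gives failure probability at most $(d+2)e^{-J/8}\le N^{-2}$. ∎

There are at most $3T+3$ queries and centering steps. We verify the hypotheses of Lemma S3 inductively and work on the event that all of them succeed. We assume $\lambda\le c_0$ until the last part of the proof.

**Lemma S4.** *Put $\beta^*=[f^*]$ and $\Delta=[\widehat f]-\beta^*$. For suitable $C_1$ and $c_0$, Stage 1 stops within $T$ iterations, its iterates have at most $C$ nonzero entries, and*
$$
\|\Delta\|_1\le C\lambda,\qquad\sup_{x\in[-1,1]^d}|\widehat f(x)-f^*(x)|\le C\lambda\le1,\qquad|\widetilde\theta-\theta^*|\le C(m^{-1/2}+\lambda).
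$$

*Proof.* We show by induction that $\|\beta_t-\beta^*\|_2\le\rho_t$. This holds at $t=0$ because $\|\beta^*\|_2\le2M$.

Since $\widetilde\Lambda(f^*)=\pi$, the target of the query is $g_t=H_t(\beta_t-\beta^*)$, where $H_t$ satisfies (S7). Thus $z=\beta_t-\eta g_t$ obeys $\|z-\beta^*\|_2\le q\rho_t$.

Put $\tau=c_1\rho_t$. By Lemma S3, $\eta\|\widehat g_t-g_t\|_\infty\le C(\rho_t/\sqrt m+\lambda)$. This is at most $\tau/2$ when $N$ and $C_1$ are large, because $m\ge cL^6$ and $\rho_t>C_1\lambda$. It follows that
$$
|\beta_{t+1,j}|\le(|z_j|-\tau/2)_+\quad\text{if }\beta^*_j=0,
$$
$$
|\beta_{t+1,j}-\beta_j^*|\le|z_j-\beta_j^*|+3\tau/2\quad\text{otherwise}.
$$
As $\beta^*$ has at most $s+1$ nonzero entries,
$$
\|\beta_{t+1}-\beta^*\|_2\le q\rho_t+\tfrac32\tau\sqrt{s+1}=\rho_{t+1},\qquad\|\beta_{t+1}\|_0\le s+1+4/c_1^2 .
$$

Taking $C_1\ge2M$ ensures $\rho_T\le C_1\lambda$. Centering adds no nonzero slope entries, so $\|\Delta\|_0\le C$ and $\|\Delta\|_2\le C\lambda$. This gives the first two bounds when $c_0$ is small. Finally, $\mathbb E(\delta Y/\widehat\pi)=\theta^*+O(\lambda)$, and Lemma S3 with (S6) gives the third. ∎

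Condition on Stage 1 and define
$$
H=\mathbb E\{\widehat\pi(1-\widehat\pi)\xi\xi^\top\},\qquad b=\mathbb E\Big\{\frac{\delta(1-\widehat\pi)}{\widehat\pi}(Y-\widetilde\theta)\,\xi\Big\},
$$
$$
r(w)=b-Hw,\qquad Q(w)=w^\top Hw-2b^\top w .
$$
The matrix $H$ satisfies (S7), and $\|b\|_2\le C$ by (S6). The target of $\mathrm{Query}(w,\varphi_2)$ is $r(w)$.

If $Q(w)\le0$, then $\|w\|_2\le2\|b\|_2/h\le C$ and $\|r(w)\|_2\le C$. These constants do not involve $C_2$. We can therefore choose $C_2\ge1$ so that a successful query at any such $w$ has error at most $\epsilon$ in the maximum norm.

**Lemma S5.** *The iterates of Stage 2 satisfy $\|w_t\|_2\le C$ and $\|w_t\|_0\le CTm$, and*
$$
\|r(w_{2T})\|_\infty\le CT\epsilon .
$$
*Moreover, for every $w^\circ$ with $\|w^\circ\|_0\le s+1$,*
$$
Q(w_{2T})\le Q(w^\circ)+C(T\epsilon^2+1/\log T).
$$

*Proof.* Write $r_t=r(w_t)$ and suppose $Q(w_t)\le0$. All thresholds are at least $2\epsilon$. So $v_{t,j}\ne0$ implies that $|r_{t,j}|>\epsilon$, that $v_{t,j}$ has the sign of $r_{t,j}$, and that $|v_{t,j}|\le|r_{t,j}|$. Hence $\|v_t\|_0\le\|r_t\|_2^2/\epsilon^2\le Cm$ and $v_t^\top r_t\ge\|v_t\|_2^2$. By (S7),
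$$
Q(w_{t+1})-Q(w_t)=-2\eta v_t^\top r_t+\eta^2v_t^\top Hv_t\le-\eta\|v_t\|_2^2. \tag{S8}
$$
Since $Q(w_0)=0$, induction proves the bounds on $w_t$.

For $t\ge T$, we have
$$
r_{t+1}=(r_t-v_t)+(I-\eta H)v_t,\qquad\|r_t-v_t\|_\infty\le\tau_t+\epsilon .
$$
Because $\tau_{t+1}=\tau_t+2\epsilon$,
$$
|v_{t+1,j}|\le(|r_{t+1,j}|+\epsilon-\tau_{t+1})_+\le\big|\{(I-\eta H)v_t\}_j\big| .
$$
Thus $\|v_{t+1}\|_2\le q\|v_t\|_2$. As $\|v_T\|_2\le C$ and $q^T\le1/N\le\epsilon$,
$$
\|r_{2T}\|_\infty\le(2T+1)\epsilon+Cq^T\le CT\epsilon .
$$

For the last claim, put $\zeta=Q(w_T)-Q(w^\circ)$. For $t<T$, the vector $w^\circ-w_t$ has at most $t+s+1$ nonzero entries. Monotonicity of $Q(w_t)$ and the bound $H\succeq hI$ give
$$
\zeta\le Q(w_t)-Q(w^\circ)\le(t+s+1)\|r_t\|_\infty^2/h .
$$
Suppose $\zeta>36(T+s+1)\epsilon^2/h$. Then $\|r_t\|_\infty\ge6\epsilon$ for all $t<T$, so $\|v_t\|_2\ge\|r_t\|_\infty-3\epsilon\ge\|r_t\|_\infty/2$. Summing (S8) gives
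$$
\frac{\|b\|_2^2}h\ge Q(w_0)-Q(w_T)\ge\frac{\eta h\zeta}4\sum_{t<T}\frac1{t+s+1}\ge c\,\zeta\log T .
$$
In either case $\zeta\le C(T\epsilon^2+1/\log T)$. Finally, $Q(w_{2T})\le Q(w_T)$ by (S8). ∎

We now condition on all pilot folds and study $\psi$. Lemmas S3 and S5 give $\|[u]-w_{2T}\|_2\le Cn^{-1/2}$ and $\|u\|_{L_2}\le C$.

*Bias.* By (1),
$$
\mathbb E\psi-\theta^*=\mathbb E\big[(\pi-\widehat\pi)\{(Y-\widetilde\theta)/\widehat\pi-u(X)\}\big].
$$
Lemma S4 gives, uniformly in $X$,
$$
\pi-\widehat\pi=-\widehat\pi(1-\widehat\pi)\Delta^\top\xi+O(\lambda^2),\qquad\pi/\widehat\pi=1+O(\lambda).
$$
Therefore $\mathbb E\psi-\theta^*=-\Delta^\top r([u])+O(\lambda^2)$, and
$$
|\mathbb E\psi-\theta^*|\le\|\Delta\|_1\|r([u])\|_\infty+C\lambda^2\le CT\lambda\epsilon. \tag{S9}
$$

*Variance.* Let $V(w)$ be the expectation in (2) with $u(X)$ replaced by $w^\top\xi$. Then
$$
V(w)=V(0)-2w^\top\mathbb E\{(1-\pi)(Y-\theta^*)\xi\}+w^\top\mathbb E\{\pi(1-\pi)\xi\xi^\top\}w .
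$$
By Lemma S4 and (S6), $V(w)=V(0)+Q(w)+O(\epsilon)$ for $\|w\|_2\le C$. The minimizer in (2) corresponds to a vector $w^\circ$ with $\|w^\circ\|_0\le s+1$ and $\|w^\circ\|_2\le C$.

Also, $\psi-\theta^*$ is within $C\epsilon$ in $L_2$ of $\delta(Y-\theta^*)/\pi-u(X)(\delta-\pi)$. Lemma S5 now gives
$$
\operatorname{Var}(\psi)\le V([u])+C\epsilon\le A^*+C(\epsilon+T\epsilon^2+1/\log T). \tag{S10}
$$

*Communication.* When all queries succeed, every transmitted number is bounded by a fixed power of $Nd$, so it takes $O(L)$ bits. A query broadcasts $O(Tm)$ indices and coefficients, and receives $O(Jm)$ numbers from each machine. Each machine therefore exchanges at most $CmL^3$ bits in total, over $O(L)$ rounds. This is at most $B$ for small $c_2$.

*Risk.* The total failure probability is at most $CL/N^2$, and clipping does not increase the error.

If $\lambda\le1/L$, then $\epsilon+T\epsilon^2\le C/L$. If $1/L<\lambda\le c_0$, then $(\epsilon+T\epsilon^2)/N\le CL/N\le C(T\lambda\epsilon)^2$. So (S9) and (S10) imply
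$$
\mathbb E(\widehat\theta-\theta^*)^2\le\frac{A^*+C/\log L}N+C(T\lambda\epsilon)^2. \tag{S11}
$$
This inequality also holds for $\lambda>c_0$, because then $\widehat\theta=0$ and $T\lambda\epsilon\ge c_0^2$.

Finally, substituting the bounds on $n$ and $m$, and using $\min(N,B)\ge L^9$, gives
$$
T\lambda\epsilon\le C\left\{\frac{L^4}{\sqrt{NB}}+\frac{L^4}N+\frac{L^7}B\Big(\sqrt{\frac dN}+\frac dN\Big)\right\}\le\frac C{\sqrt N}\Big(L^{-1/2}+\frac{L^7B^*}B\Big).
$$
Inserting this into (S11) proves the theorem. ∎

### S.3. Proofs of the Corollaries

Corollary 1 follows directly from Theorems 1 and 2, since $B^*\ge1$.

For Corollary 2(a), each machine sends the sum of its responses, each rounded to a multiple of $1/N$.

For Corollary 2(b), each machine runs SPOU internally with a sufficiently large nominal budget. It sends its sample size and its estimate, rounded to a multiple of $1/N$. The central machine keeps the estimate from a largest machine. That machine holds an i.i.d. sample of size at least $N/K$, so Theorem 2 gives mean squared error at most $CK/N$. ∎
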